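# Sharp Limits for Scoring Rules and Monotonicity Under Public-Spirited Voting

Claude

*Autonomous unpublished manuscript*

A public-spirited voter ranks alternatives by a mixture of her own utility and the average utility, with weight at least $\gamma$ on the latter. Flanigan, Procaccia and Wang showed that this behavior bounds the distortion of many voting rules. They left open how well positional scoring rules can perform, and in what sense more public spirit is better.

We show that for every fixed $\gamma\in(0,1)$, the best scoring rule on $m$ alternatives has distortion $(C(\gamma)+o(1))\sqrt m$ in the worst case over electorates, for an explicit constant $C(\gamma)$. The previous bounds were $\Omega(\sqrt m)$ and $O(m^{2/3})$. Our lower bound covers every deterministic rule that sees only how often each alternative appears in each position.

We also prove that raising any voters' public spirit never increases the worst-case distortion of any rule. On a fixed instance, however, it can be very harmful. For every deterministic, weakly unanimous, non-dictatorial rule with $n\ge2$ voters and $m\ge3$, an arbitrarily small uniform increase from level $\gamma$ can divide the winner's welfare by nearly $1+\frac{n}{n-1}\cdot\frac{1-\gamma}{\gamma}$. This factor is tight for that class of rules.

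# 1 INTRODUCTION

Suppose 100 voters rank a long list of alternatives that includes $a$ and $b$. For $t<100$, voter $t$ puts $a$ in position $t$ and $b$ directly behind it. The last voter puts $b$ first and $a$ in position 100. Ninety-nine voters prefer $a$ to $b$, yet both alternatives occupy each of the first 100 positions once, so every scoring rule gives them the same score.

How costly is it to elect $b$? With selfish voters, the ratio between the best welfare and the winner's welfare, called the *distortion* [Procaccia and Rosenschein, 2006], is unbounded. Flanigan, Procaccia and Wang [2023], henceforth FPW, showed that matters improve when voters are *public-spirited*. If $a$ is very good for society, a public-spirited voter ranks another alternative above $a$ only if she gains a lot from it. That alternative then has some welfare of its own, and so does anything often ranked above it.

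FPW used this reasoning to show that Copeland has constant distortion. For scoring rules they proved a lower bound of $\Omega(\sqrt m)$ and an upper bound of $O(m^{2/3})$. They also asked whether increasing individual voters' public spirit helps every rule in the worst case, and whether it helps on each instance up to bounded fluctuations. These are three forms of one question:

> *Exactly how much does public spirit guarantee, and how much can be lost by adding more of it?*

## 1.1 Results and Contributions

We abbreviate public spirit as PS and write $z=(1-\gamma)/\gamma$.

**Section 3: Distortion bounds for scoring rules.** Our key lemma describes exactly how low welfares can be, relative to the optimum, under a given profile. With it we show that for fixed $\gamma\in(0,1)$ and $m\to\infty$, the optimal distortion of a scoring rule, over electorates of all sizes, is $(C(\gamma)+o(1))\sqrt m$, where

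$$
C(\gamma)=\begin{cases}\sqrt{\dfrac{1-\gamma}{2\gamma^3}} & \text{if }\gamma\le 1/2,\\[3mm] \sqrt2\cdot\dfrac{1-\gamma}{\gamma} & \text{if }\gamma\ge 1/2.\end{cases}
$$

The rule attaining this gives quadratically decreasing scores to the first $\Theta(\sqrt m)$ positions and adds a vanishing multiple of the Borda score. The lower bound shows that no other deterministic use of position counts improves even the leading constant.

**Section 4: PS-monotonicity.** We first show that every rule's worst-case distortion weakly decreases when any voters become more public-spirited. This resolves the open problem in FPW's Section 4.2.

We then take up the question about bounded fluctuations in their Section 6.1. For $m\ge3$ and $n\ge2$, every deterministic, weakly unanimous, non-dictatorial rule can lose a factor arbitrarily close to $1+zn/(n-1)$ when public spirit rises from level $\gamma$. Starting from selfish voters, the loss is unbounded. An explicit, nearly dictatorial rule shows that the factor is exact.

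## 1.2 Related Work

**Public-spirited voting.** The model is FPW's, and we build on two of their ideas. Our key lemma refines their pairwise welfare inequality (their Lemma 3.1) and adds a converse. Our lower bound, like their Theorem 3.11, hides a poor alternative directly behind the best one. Their profile is tailored to the score vector, whereas ours defeats all score vectors at once. Bedaywi et al. [2025] extend the model to participatory budgeting and study general deterministic and randomized rules. To our knowledge, the three questions above have remained open.

**Distortion in other models.** Cheng et al. [2018] study scoring rules under metric preferences with representative candidates. Ebadian et al. [2026] compute near-optimal score vectors for small $m$ without public spirit. Our reduction to canonical worst-case utilities is similar in spirit to the biased metrics of Charikar and Ramakrishnan [2022].

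**Impossibility theorems.** FPW rule out exact instance-wise monotonicity through the theorem of Muller and Satterthwaite [1977], by raising one voter's public spirit from zero. To control the size of the loss, we prove a dictatorship lemma directly. Its last step is the classical decisive-coalition argument associated with Arrow [1963].

# 2 MODEL

## 2.1 Public-Spirited Voting Behavior

There are $n$ voters and $m$ alternatives. We write $\mathbb E_i$ for an average over voters and $\Pr_i$ for a fraction of voters.

**Utilities.** A nonzero matrix $U$ gives voter $i$ utility $u_i(x)\ge0$ for alternative $x$. The *welfare* of $x$ is $w_U(x)=\mathbb E_i\,u_i(x)$, written $w(x)$ when $U$ is clear.

**PS-values.** Given a *PS-vector* $\boldsymbol\gamma\in[0,1]^n$, voter $i$'s value for $x$ is
$$v_i(x)=(1-\gamma_i)u_i(x)+\gamma_i w(x).$$
Inequalities between vectors are coordinatewise.

**Profiles.** A profile $\pi$ consists of a strict ranking $\succ_i$ for each voter, and $r_i(x)$ is the position of $x$ in that ranking. The profile is *consistent* with $(\boldsymbol\gamma,U)$ if $x\succ_i y$ implies $v_i(x)\ge v_i(y)$.

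## 2.2 Voting Rules

A voting rule $f$ maps profiles to alternatives. Rules are deterministic unless we say otherwise.

**Positional rules.** A *scoring rule* has scores $1=s_1\ge\dots\ge s_m=0$ and elects a maximizer of $\mathbb E_i\,s_{r_i(x)}$, with any tie-breaking method. A *position-count rule* is any rule that depends only on the numbers $|\{i:r_i(x)=t\}|$.

**Axioms.** A rule is *weakly unanimous* if it never elects $y$ when all voters rank the same alternative $x$ above $y$. It is a *dictatorship* if some fixed voter's first choice always wins.

## 2.3 Distortion of Voting Rules

Let $\mathrm{dist}(f,\boldsymbol\gamma,U)$ be the maximum of $\max_xw(x)/w(f(\pi))$ over consistent profiles $\pi$. Define
$$\mathrm{dist}(f,\boldsymbol\gamma)=\sup_U\mathrm{dist}(f,\boldsymbol\gamma,U),\qquad \mathrm{dist}^*(f,\gamma)=\sup_n\ \sup_{\boldsymbol\gamma\in[\gamma,1]^n}\mathrm{dist}(f,\boldsymbol\gamma).$$

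# 3 DISTORTION BOUNDS FOR SCORING RULES

We prove the key lemma in Section 3.1, and apply its two directions in Sections 3.2 and 3.3. Table 1 summarizes the outcome.

| | Upper bound | Lower bound |
|---|---|---|
| Scoring rules (FPW) | $O(m^{2/3})$ | $\Omega(\sqrt m)$ |
| Scoring rules and position-count rules (this paper) | $(C(\gamma)+o(1))\sqrt m$ (Thm. 3.3) | $(C(\gamma)-o(1))\sqrt m$ (Thm. 3.4) |

Table 1. The best achievable $\mathrm{dist}^*(f,\gamma)$ for fixed $\gamma\in(0,1)$ as $m\to\infty$.

## 3.1 Key Lemma

Fix a profile $\pi$, an alternative $a^*$, and $\boldsymbol\gamma\in[0,1)^n$. Put $\lambda_i=\gamma_i/(1-\gamma_i)$. For a function $w$ on alternatives, let
$$M_i^w(x)=\max\{w(y):x\succeq_i y\}.$$
Call $w:[m]\to[0,1]$ *affordable* if $w(a^*)=1$ and there are $\phi_i\ge0$ with $\mathbb E_i\phi_i=1$ such that
$$\mathbb E_i\Big[\phi_i\mathbf 1\{x\succeq_i a^*\}+\lambda_i\big(M_i^w(x)-w(x)\big)\Big]\le w(x)\qquad\text{for all }x.\tag{1}$$

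**Lemma 3.1.**

(a) *If $\pi$ is consistent with $(\boldsymbol\gamma',U)$ for some $\boldsymbol\gamma'\ge\boldsymbol\gamma$, and $w_U(a^*)=\max_xw_U(x)=1$, then $w_U$ is affordable.*

(b) *If $\bar w$ is affordable, then $\pi$ is consistent with $(\boldsymbol\gamma,U)$ for some $U$ with $w_U\le\bar w$ and $w_U(a^*)=1$.*

The bracket in (1) is the utility that voter $i$ needs from $x$ to justify her ballot, if her utility for $a^*$ is $\phi_i$. Affordability says that the welfare of $x$ covers these needs. For part (b), we repeatedly discard whatever welfare is left over.

*Proof.* (a) Write $w=w_U$ and take $\phi_i=u_i(a^*)$. If $w(x)=1$, then (1) is immediate. Otherwise we show that each voter's bracket is at most $u_i(x)$.

If $\gamma_i'=1$, voter $i$ ranks by welfare, so her bracket is zero. If $\gamma_i'<1$, consistency gives, whenever $x\succeq_i y$,
$$u_i(x)\ge u_i(y)+\frac{\gamma_i'}{1-\gamma_i'}\big(w(y)-w(x)\big).$$
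Take $y=a^*$ if $x\succeq_i a^*$, and otherwise take $y$ attaining $M_i^w(x)$. In both cases $w(y)=M_i^w(x)\ge w(x)$. Since $\gamma_i'/(1-\gamma_i')\ge\lambda_i$, the claim follows. Averaging over voters gives (1).

(b) Define
$$(Tw)(x)=\frac{\mathbb E_i\big[\phi_i\mathbf 1\{x\succeq_i a^*\}+\lambda_iM_i^w(x)\big]}{1+\mathbb E_i\lambda_i}.$$
This map is continuous, order-preserving, and preserves nonnegativity. Condition (1) says that $T\bar w\le\bar w$, so the iterates of $\bar w$ decrease to a fixed point $w\ge0$. By induction, each iterate is at most 1 and equals 1 at $a^*$. Hence $w(a^*)=1$.

Let $u_i(x)$ be the bracket in (1), evaluated at this $w$. These utilities are nonnegative, and $Tw=w$ says that $w_U=w$. Finally,
$$\frac{v_i(x)}{1-\gamma_i}=\phi_i\mathbf 1\{x\succeq_i a^*\}+\lambda_iM_i^w(x),$$
which weakly decreases along voter $i$'s ranking. ∎

Applying part (a) with a uniform vector and dropping the first term in (1) gives the following.

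**Corollary 3.2.** *If every voter has public spirit at least $\gamma\in(0,1)$, then in every consistent profile and for every $x$,*
$$\mathbb E_i\big[M_i^w(x)-w(x)\big]\le z\,w(x).\tag{2}$$
*In particular, $\Pr_i[x\succ_i y]\cdot(w(y)-w(x))\le z\,w(x)$ for all $y$.*

The last inequality is FPW's Lemma 3.1. The gain in (2) is that each voter may compare $x$ with a different alternative.

## 3.2 Upper bound

For a constant $\alpha>0$ and large $m$, let $k=\sqrt{2\alpha m}$ and $\eta=m^{-1/20}$. Writing $y_+=\max\{y,0\}$, define the rule $\mathrm{Parabola}_\alpha$ by the scores
$$s_t=(1-\eta)\Big(1-\frac{t-1}{k}\Big)_+^2+\eta\,\frac{m-t}{m-1}.$$

**Theorem 3.3.** *Fix $\alpha>0$ and $\gamma\in(0,1)$, and let $\rho=z/\alpha$. As $m\to\infty$,*
$$\mathrm{dist}^*(\mathrm{Parabola}_\alpha,\gamma)\le(1+o(1))\,\frac k2\big(\rho+z\max\{1,\rho\}\big).$$
*For $\alpha=\max\{1,z\}$, this bound is $(C(\gamma)+o(1))\sqrt m$.*

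Thus the single rule $\mathrm{Parabola}_1$ has distortion $O(\sqrt m)$ for every fixed $\gamma\in(0,1)$, and attains the constant $C(\gamma)$ whenever $\gamma\ge1/2$.

The proof is in Appendix A. The Borda term ensures that a poor winner is almost always ranked near the top. It therefore outranks alternatives of typical welfare and, by (2), inherits some of that welfare. The quadratic term then forces a tradeoff. If $a^*$ appears early, where score gaps are large, the winner must often outrank $a^*$ to catch up. If $a^*$ appears late, many alternatives precede it, and typical welfare is high. Linearly decreasing gaps balance the two effects.

## 3.3 Lower bound

**Theorem 3.4.** *Fix $\gamma\in(0,1)$. Let $\alpha=\max\{1,z\}$ and $k=\lfloor\sqrt{2\alpha(m-3)}\rfloor$. For all sufficiently large $m$, every scoring rule and every position-count rule $f$ satisfies*
$$\mathrm{dist}^*(f,\gamma)\ge\frac{kz(1+z)}{z+\alpha}=(C(\gamma)-o(1))\sqrt m.$$

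The profile extends our opening example. One poor alternative $a'$ has the same position counts as $a^*$, and a second poor alternative $b$ has the same counts as all the rest.

*Proof.* Take $m$ large enough that $3\le k\le m/2$ and $zk>\alpha$. Call the $m-3$ alternatives other than $a^*,a',b$ *fillers*.

*The profile.* There is one voter for each $(t,j,l)\in[k]\times[m-2]\times[m-3]$. Reading $t+1$ and $t+2$ cyclically in $[k]$, this voter places:

- $a^*$ in position $t$ and $a'$ in position $t+1$;
- $b$ in position $t+2$ if $j\le k-2$, and in position $j+2$ otherwise;
- the fillers in the remaining positions, in the $l$-th cyclic shift of a fixed order.

Both $a^*$ and $a'$ are uniformly distributed over the first $k$ positions. Alternative $b$ occupies each of those positions with frequency $\frac{k-2}{k(m-2)}$, and each later position with frequency $\frac1{m-2}$. The fillers share the rest of each position equally, which gives each of them exactly the frequencies of $b$.

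*The utilities.* Let $p(x)=\Pr_i[x\succ_i a^*]$. Then
$$p(a')=\frac1k,\qquad p(b)=\frac2k\cdot\frac{k-2}{m-2}\le\frac1k.$$
On average $(k-1)/2$ alternatives precede $a^*$, so each filler $x$ has
$$p(x)\le\frac{k-1}{2(m-3)}\le\frac\alpha k.$$
Set
$$\theta=\frac{\alpha}{zk}<1,\qquad \omega=\gamma\Big(\frac1k+\theta\Big).$$
Since $\alpha\ge1$, we have $\omega\le\theta$. Let $\bar w$ equal 1 on $a^*$, $\theta$ on the fillers, and $\omega$ on $a'$ and $b$.

We check that $\bar w$ is affordable for $\gamma\mathbf 1$, where $\lambda_i=1/z$. Support $\phi$ on the voters who rank $a^*$ first. Then (1) holds at $a^*$, and its first term vanishes for every other alternative. It remains to note that
$$
\begin{aligned}
\mathbb E_i[M_i^{\bar w}(x)-\theta]&\le p(x)\le z\theta &&\text{for fillers }x,\\
\mathbb E_i[M_i^{\bar w}(x)-\omega]&\le p(x)+\theta-\omega\le z\omega&&\text{for }x\in\{a',b\}.
\end{aligned}\tag{3}
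$$
By Lemma 3.1(b), there are consistent utilities under which electing $a'$ or $b$ has distortion at least $1/\omega=kz(1+z)/(z+\alpha)$.

*Position-count rules.* If $f$ elects $a'$ or $b$, we are done. If it elects $a^*$, exchange the names $a^*$ and $a'$ on all ballots. If it elects a filler, exchange that filler with $b$. The position counts do not change, so $f$ returns the same name, which now belongs to a poor alternative.

*Scoring rules with arbitrary tie-breaking.* The average of the first $k$ scores strictly exceeds the average of the others. Hence $a^*$ and $a'$ tie, strictly ahead of all other alternatives. Take $N$ copies of the electorate and add one voter who ranks $a'$ first and $a^*$ last. Now $a'$ is the unique winner. For any small $\delta>0$ and large enough $N$, the inequalities (3) hold with $\theta$ and $\omega$ multiplied by $1+\delta$. Letting $\delta\to0$ completes the proof. ∎

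# 4 PS-MONOTONICITY

We now fix $n$ and $m$ and ask what happens as public spirit grows, first in the worst case over utilities and then for fixed utilities.

## 4.1 Nonuniform PS-monotonicity

A rule is *nonuniform PS-monotonic* if $\boldsymbol\gamma\le\boldsymbol\gamma'$ implies $\mathrm{dist}(f,\boldsymbol\gamma')\le\mathrm{dist}(f,\boldsymbol\gamma)$. FPW proved this for $m\le3$, and for Copeland and Plurality.

**Theorem 4.1.** *Every voting rule is nonuniform PS-monotonic, for all $n$ and $m$. This includes randomized rules, with distortion measured by the winner's expected welfare.*

FPW's argument for $m\le3$ preserves the profile and all welfares. We preserve the profile and the optimal welfare, and allow the other welfares to fall.

*Proof.* Let $\boldsymbol\gamma\le\boldsymbol\gamma'$, and let $\pi$ be consistent with $(\boldsymbol\gamma',U)$, scaled so that $\max_xw_U(x)=1$. It suffices to find $\tilde U$ such that $\pi$ is consistent with $(\boldsymbol\gamma,\tilde U)$, $w_{\tilde U}\le w_U$, and $\max_xw_{\tilde U}(x)=1$. If all $\gamma_i<1$, apply Lemma 3.1(a) and then Lemma 3.1(b).

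Otherwise $\gamma_j=1$ for some $j$. Write $w=w_U$. For each voter with $\gamma_i<1$, set $\tilde u_i(x)=\lambda_i(M_i^w(x)-w(x))$. This is zero if $w(x)=1$, and otherwise at most $u_i(x)$ by the per-voter bound in the proof of Lemma 3.1(a). Transfer all the removed utility to voter $j$, so that welfares are unchanged. Voters with $\gamma_i=1$ keep their PS-values. The others have PS-values $\gamma_iM_i^w(x)$, which weakly decrease along their rankings. ∎

## 4.2 Instance-wise PS-monotonicity

*Definition 4.2 (drop).* For $\gamma\in[0,1)$, let
$$\mathrm{drop}(f,\gamma)=\sup\frac{\mathrm{dist}(f,\boldsymbol\gamma',U)}{\mathrm{dist}(f,\boldsymbol\gamma,U)},$$
where the supremum is over $\gamma\mathbf 1\le\boldsymbol\gamma\le\boldsymbol\gamma'$ and all $U$ for which the denominator is finite.

FPW's Theorem 4.11 says that $\mathrm{drop}(f,0)>1$ for weakly unanimous, non-dictatorial rules with $m\ge3$. We determine the least possible drop in this class at every level of public spirit. Let
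$$\beta=1+\frac{n}{n-1}\,z=\frac{n-\gamma}{\gamma(n-1)},$$
with $\beta=\infty$ when $\gamma=0$.

**Theorem 4.3.** *Let $m\ge3$, $n\ge2$ and $\gamma\in[0,1)$. Every weakly unanimous, non-dictatorial rule $f$ has $\mathrm{drop}(f,\gamma)\ge\beta$.*

*More precisely, for every $\beta'<\beta$ and all sufficiently small $\delta>0$, there are utilities for which moving from $\gamma\mathbf 1$ to $(\gamma+\delta)\mathbf 1$ divides the winner's welfare by more than $\beta'$. No voter has tied PS-values in either instance.*

**Proposition 4.4.** *For $m\ge3$ and $n\ge2$, there is a weakly unanimous, non-dictatorial rule with $\mathrm{drop}(f,\gamma)=\beta$ for every $\gamma\in(0,1)$.*

The proposition is proved in Appendix B.3. For the theorem, we isolate a change of ballots that public spirit can cause even though it harms the outcome.

*Definition 4.5 (step, escape).* A *step* $\pi\to\pi'$ changes one voter's ranking by promoting an alternative $x$ over its immediate predecessor $y$, where some other voter already ranks $x$ above $y$. The step *respects* a set $H$ unless $y\in H$ and $x\notin H$. It is an *escape* for $f$ if it respects some initial segment $H$ of some voter's ranking in $\pi$, with $f(\pi)\in H$ and $f(\pi')\notin H$.

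**Lemma 4.6.** *If $m\ge3$, a weakly unanimous rule with no escape is a dictatorship.*

**Lemma 4.7.** *If $f$ has an escape, then the conclusions of Theorem 4.3 hold for $f$.*

These lemmas are proved in Appendices B.1 and B.2, and together they give Theorem 4.3. The idea of the second is that a single voter with intense preferences can make all of $H$ better than its complement by a factor of $\beta$. A small perturbation then lets additional public spirit trigger the step.

# 5 DISCUSSION

Under public spirit, well-chosen scores reduce the linear distortion of Borda and Plurality to order $\sqrt m$. A deterministic rule that does better must use information beyond position counts, such as pairwise comparisons. Our monotonicity results also separate two claims one might make for deliberation. Cultivating public spirit never weakens a rule's guarantee, but it can substantially worsen a particular outcome.

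## 5.1 Future work

**The drop of low-distortion rules.** The rule in Proposition 4.4 is nearly dictatorial. Among weakly unanimous rules with constant distortion, the least drop over all $n$ and $m$ lies between $1+z$ and $(1+2z)^2$. The upper end follows from FPW's distortion bound for Copeland. We do not know its order as $\gamma\to0$.

**Small elections.** Our scoring-rule bounds are asymptotic in $m$, and we have not optimized their error terms. The best score vector for a given small $m$ remains unknown in this model.

# A SUPPLEMENTAL MATERIAL FOR SECTION 3

## A.1 Proof of Theorem 3.3

Fix an instance in which every voter has public spirit at least $\gamma$, and a consistent profile with winner $a'$. Let $a^*$ maximize welfare, and scale so that $w(a^*)=1$. Write $\omega=w(a')$, $M_i=M_i^w$ and $\varepsilon=\Pr_i[a'\succ_i a^*]$. All asymptotic estimates below depend only on $\alpha$ and $\gamma$. Our goal is
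$$\big(\rho+z\max\{1,\rho\}\big)\,\omega\ge\frac2k-o(m^{-1/2}).\tag{4}$$
We may assume that the left side is at most $2/k$. Then $\omega=O(m^{-1/2})$, and $a'\ne a^*$ for large $m$.

By (2), every alternative $x$ satisfies
$$\Pr_i[x\succeq_i a^*]\le\mathbb E_iM_i(x)\le w(x)/\gamma.\tag{5}$$
In particular, $\varepsilon=O(m^{-1/2})$.

The winner scores at least as much as any other alternative, and it gains at most one point on that alternative per ballot. So for every set $S$ of alternatives,
$$\mathbb E_i\sum_{x\in S}\big(s_{r_i(x)}-s_{r_i(a')}\big)_+\le|S|\cdot\Pr_i[a'\succ_i x\text{ for some }x\in S].\tag{6}$$
For $\tau\ge\omega$, let $S_\tau=\{x:w(x)>\tau\}$. When $S=S_\tau$, the probability in (6) equals $q(\tau):=\Pr_i[M_i(a')>\tau]$. By (2),
$$\int_\omega^\infty q(\tau)\,d\tau\le z\omega.\tag{7}$$

**Claim 1.** $\mathbb E_i\,r_i(a')=O(m^{0.55})$.

All consecutive score gaps are at least $\eta/m$. A voter who ranks all of $S_\tau$ above $a'$ therefore contributes at least $\eta|S_\tau|^2/(2m)$ to the sum in (6). Hence
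$$(1-q(\tau))\,\frac{\eta|S_\tau|}{2m}\le q(\tau).$$
Since $\eta|S_\tau|/(2m)\le1/2$, this gives $|S_\tau|\le3mq(\tau)/\eta$. Integrating and using (7),
$$\sum_xw(x)\le m\omega+\frac{3mz\omega}{\eta}=O(m^{0.55}).$$
Summing (5) over $x$ now gives $\mathbb E_i\,r_i(a^*)=O(m^{0.55})$. Finally, (6) with $S=\{a^*\}$ gives $\mathbb E_i(r_i(a')-r_i(a^*))_+\le m\varepsilon/\eta=O(m^{0.55})$. This proves the claim.

Let $R=\lceil m^{0.6}\rceil$, and let $\theta$ be the larger of $\omega$ and the $R$-th highest welfare. Fewer than $R$ alternatives have welfare above $\theta$.

**Claim 2.** $\theta=O(m^{-1/2})$, and $\varepsilon+(\theta-\omega)\le z\omega+o(m^{-1/2})$.

If $r_i(a')\le R$, then one of the $R$ highest-welfare alternatives is ranked weakly below $a'$, so $M_i(a')\ge\theta$. If $a'\succ_i a^*$, then $M_i(a')=1$. Thus
$$M_i(a')-\omega\ge(\theta-\omega)\mathbf 1\{r_i(a')\le R\}+(1-\theta)\mathbf 1\{a'\succ_i a^*\}.$$
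By Claim 1 and Markov's inequality, $\Pr_i[r_i(a')\le R]=1-o(1)$. Averaging and applying (2) gives
$$(1-o(1))(\theta-\omega)+(1-\theta)\varepsilon\le z\omega,$$
which implies both assertions.

**Claim 3.** Let $N_i$ count the alternatives that voter $i$ ranks above both $a^*$ and $a'$, in positions at most $k$. Then $\mathbb E_iN_i\le zm\theta+o(\sqrt m)$.

Put $\tau=m^{-0.2}$, which exceeds $\theta$ for large $m$. We count three classes of alternatives separately.

*Welfare at most $\theta$.* By Corollary 3.2, each such alternative precedes $a^*$ with frequency at most $z\theta/(1-\theta)$. Together they contribute at most $zm\theta+O(1)$.

*Welfare in $(\theta,\tau]$.* There are fewer than $R$ such alternatives. By (5), they contribute at most $R\tau/\gamma=O(m^{0.4})$.

*Welfare above $\tau$.* Let $J_i$ count the members of $S_\tau$ that voter $i$ ranks above $a'$ in positions at most $k$. Put $P=\min\{r_i(a'),k+1\}$. The $l$-th lowest of these members has position $t\le P-l$, so its score exceeds that of $a'$ by at least
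$$(1-\eta)\frac{(k+1-t)^2-(k+1-P)^2}{k^2}\ge(1-\eta)\frac{l^2}{k^2}.$$
Since $q$ is nonincreasing, (7) gives $q(\tau)\le z\omega/(\tau-\omega)=O(m^{-0.3})$. Summing over $l$ and applying (6),
$$\frac{1-\eta}{3k^2}\,\mathbb E_iJ_i^3\le Rq(\tau)=O(m^{0.3}).$$
By Jensen's inequality, $\mathbb E_iJ_i=O(m^{13/30})=o(\sqrt m)$. This proves the claim.

**Conclusion.** The quadratic term ensures that $s_t-s_{t+1}\ge2(1-\eta)(k-t)_+/k^2$. If $a^*\succ_i a'$, then $N_i\ge\min\{r_i(a^*),k\}-1$, and so $(k-r_i(a^*))_+\ge k-1-N_i$. Applying (6) with $S=\{a^*\}$, and then Claim 3,
$$\varepsilon\ge\frac{2(1-\eta)}{k^2}\Big((1-\varepsilon)(k-1)-\mathbb E_iN_i\Big)\ge\frac2k-\rho\theta-o(m^{-1/2}).$$
Here we used $2zm/k^2=\rho$. Therefore
$$\frac2k-o(m^{-1/2})\le\varepsilon+\rho\theta\le\max\{1,\rho\}\,(\varepsilon+\theta-\omega)+\rho\omega,$$
and Claim 2 yields (4).

For $\alpha=\max\{1,z\}$ we have $\rho=\min\{1,z\}$. The leading term of the distortion bound is then $z\sqrt{2m}$ if $z\le1$, and $(1+z)\sqrt{zm/2}$ if $z\ge1$. Both equal $C(\gamma)\sqrt m$. ∎

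# B SUPPLEMENTAL MATERIAL FOR SECTION 4

## B.1 Proof of Lemma 4.6

Suppose $f$ is weakly unanimous and has no escape. Then a winner lying in an initial segment $H$ of some ranking stays in $H$ along any sequence of steps that respect $H$, because such steps keep $H$ an initial segment of that ranking. When a group changes its ranking, its members do so one at a time.

Fix a nonempty proper subset $G$ of the voters. For a ranking $\sigma$, let $\pi^\sigma$ be the profile in which $G$ submits $\sigma$ and its complement $G^c$ submits the reverse ranking $\bar\sigma$.

**Claim 1.** *The winner of $\pi^\sigma$ is first or last in $\sigma$.*

Otherwise write $\sigma=A\succ c\succ B$, where $c$ is the winner and $A,B$ are nonempty. Let $a$ be the last member of $A$ and $b$ the first member of $B$.

Let $G$ promote $b$ over $c$. These steps respect $B\cup\{c\}$, an initial segment of $\bar\sigma$, so the winner stays in that set. Everyone now prefers $b$ to $c$, so the winner is in $B$. Next let $G^c$ promote $a$ over $c$. These steps respect $B$, so the winner remains in $B$.

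Making the two changes in the opposite order produces the same profile. By the symmetric argument, its winner lies in $A$, a contradiction.

Call a nonempty group *decisive* if, whenever its members submit a common ranking, their first choice wins regardless of the other ballots.

**Claim 2.** *Either $G$ or $G^c$ is decisive.*

Suppose the first choice $a$ of $\sigma$ wins in $\pi^\sigma$. Every ranking can be reached from $\bar\sigma$ by adjacent swaps that each put a pair into the order of $\sigma$. These are steps that respect $\{a\}$. So by submitting $\sigma$, the group $G$ forces $a$ against all other ballots. Symmetrically, if the last choice of $\sigma$ wins in $\pi^\sigma$, then $G^c$ forces that alternative by submitting $\bar\sigma$.

By Claim 1, each $\sigma$ is of one of these two types. If both types occur, then some $\sigma$ of the first type and some $\sigma'$ of the second differ by one adjacent swap. When $G$ submits $\sigma$ and $G^c$ submits the reverse of $\sigma'$, the winner must be first in $\sigma$ and last in $\sigma'$. This is impossible for $m\ge3$, which proves the claim.

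**Claim 3.** *Some single voter is decisive.*

The whole electorate is decisive by weak unanimity. Suppose a minimal decisive group splits into nonempty parts $G_1,G_2$, and let $G_3$ contain the remaining voters. Neither $G_1$ nor $G_2$ is decisive, so by Claim 2 both $G_2\cup G_3$ and $G_1\cup G_3$ are. In particular $G_3$ is nonempty, and the union of any two of the three groups is decisive.

Let $G_1,G_2,G_3$ submit $a\succ b\succ c$, $\ b\succ c\succ a$ and $c\succ a\succ b$, respectively, followed by the other alternatives in a common order. By weak unanimity and cyclic symmetry, we may assume that $a$ wins.

Let $G_2$ promote $c$ over $b$, and then $a$ over $b$. Both changes agree with $G_3$, so they consist of steps. They respect $\{a\}$, an initial segment for $G_1$, so $a$ still wins. But the decisive group $G_2\cup G_3$ now submits a common ranking headed by $c$, a contradiction.

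A decisive single voter is a dictator. ∎

## B.2 Proof of Lemma 4.7

Let $\pi\to\pi'$ be an escape in which voter $i$ promotes $x$ over $y$. Let $l\ne i$ be a voter who ranks $x$ above $y$, and let $H$ be the relevant initial segment, belonging to voter $j$.

**Working with PS-values.** Let $V$ be a matrix with column averages $w$, and suppose $v_h(c)\ge\gamma w(c)$ for all voters $h$ and alternatives $c$. The utilities $u_h=(v_h-\gamma w)/(1-\gamma)$ are nonnegative, have welfares $w$, and have PS-values $V$ at level $\gamma$. At level $\gamma+\delta$, their PS-values are a positive multiple of
$$v_h+\mu w,\qquad\text{where }\mu=\frac{\delta}{1-\gamma-\delta}.$$
It therefore suffices to construct $V$.

**Creating the welfare gap.** Define $V^0$ as follows. Every voter other than $j$ has value $\gamma$ for all alternatives. Voter $j$ has value $n-(n-1)\gamma$ on $H$ and $\gamma/\beta$ outside $H$, where $1/\infty=0$. The column averages $w^0$ equal 1 on $H$ and $1/\beta$ outside $H$.

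Every row of $V^0$ is at least $\gamma w^0$ and weakly decreases along its voter's ranking in $\pi$. Because the step respects $H$, we have $w^0(x)\ge w^0(y)$. Voter $i$ is indifferent between $x$ and $y$. This is clear if $i\ne j$, and if $i=j$ it holds because $x$ and $y$ then lie on the same side of $H$.

**Removing all ties but one.** Choose a matrix $Q$ whose rows strictly decrease along the rankings in $\pi$, except that $Q_i(x)=Q_i(y)$. Make $Q_l(x)-Q_l(y)$ large enough that column $x$ has a higher average than column $y$. Then add a constant to all entries, large enough that each is positive and exceeds $\gamma$ times its column average. This is possible because $\gamma<1$.

Let $V^1=V^0+\xi Q$, with column averages $w^1$. Fix $\xi>0$ small enough that
$$w^1(f(\pi))/w^1(f(\pi'))>\beta'.$$
Every row of $V^1$ strictly exceeds $\gamma w^1$. The only tie is voter $i$'s tie between $x$ and $y$, and $d:=w^1(x)-w^1(y)>0$.

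**Triggering the step.** Obtain $V$ from $V^1$ by adding $\mu d/2$ to entry $(i,y)$. For all sufficiently small $\delta$, the strict inequalities above persist, and $V$ induces exactly $\pi$. At level $\gamma+\delta$, voter $i$'s comparison of $x$ with $y$ has the sign of
$$-\frac{\mu d}{2}+\mu\Big(d-\frac{\mu d}{2n}\Big)>0,$$
and all other comparisons are unchanged. So the new profile is exactly $\pi'$, and the winner's welfare falls by a factor greater than $\beta'$. ∎

## B.3 Proof of Proposition 4.4

Call a profile *exceptional* if voters $2,\dots,n$ all submit voter 1's ranking with its top two alternatives exchanged. Let $f$ elect voter 2's first choice on exceptional profiles, and voter 1's first choice otherwise.

The winner is always someone's first choice, so $f$ is weakly unanimous. Voter 1 is overruled on exceptional profiles, and the other voters are overruled when they all submit the reverse of her ranking. So $f$ is not a dictatorship. By Theorem 4.3, it remains to show that $\mathrm{drop}(f,\gamma)\le\beta$.

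Fix $U$, vectors $\gamma\mathbf 1\le\boldsymbol\gamma\le\boldsymbol\gamma'$, and a profile $\pi'$ consistent with $(\boldsymbol\gamma',U)$. Let $b'$ be voter 1's first choice in $\pi'$. Either $f(\pi')=b'$, or $n-1$ voters prefer $f(\pi')$ to $b'$. By Corollary 3.2, in both cases
$$w(b')\le\beta\,w(f(\pi')).$$
We are therefore done if some profile consistent with $(\boldsymbol\gamma,U)$ elects an alternative of welfare at most $w(b')$. Assume there is no such profile. We show that $\pi'$ is then itself consistent with $(\boldsymbol\gamma,U)$, which also suffices.

Let $v_i$ denote PS-values under $\boldsymbol\gamma$, and let $\pi$ be the profile they induce when ties are broken as in $\pi'$. Each voter's PS-values under $\boldsymbol\gamma'$ are a convex combination of $v_i$ and $w$. Hence
$$\text{if a voter ranks }x\text{ above }y\text{ in }\pi\text{ but not in }\pi',\text{ then }w(x)\le w(y).\tag{8}$$
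In particular, voter 1's first choice $b$ in $\pi$ has $w(b)\le w(b')$. By our assumption, $\pi$ is exceptional, with a winner $a$ satisfying $w(a)>w(b')\ge w(b)$.

Since voter 1 ranks $b$ above $a$, we have $\gamma_1<1$. No other voter has tied PS-values under $\boldsymbol\gamma$, since breaking such a tie differently would elect $b$.

Now suppose all voters rank $x$ above $y$ in $\pi$. If $w(x)\le w(y)$, then $u_1(x)\ge u_1(y)$ and $u_h(x)>u_h(y)$ for all $h\ge2$. Averaging gives $w(x)>w(y)$, a contradiction. So $w(x)>w(y)$, and by (8) no voter reverses this pair in $\pi'$.

The only remaining pair is $\{a,b\}$. By (8), voters $2,\dots,n$ do not reverse it. If voter 1 did, we would have $b'=a$, contradicting $w(a)>w(b')$. Hence $\pi'=\pi$. ∎
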